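\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\D}{\mathbf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{An elementary derivation of the stochastic HJB equation for regular value functions under fractional noise, with a correction for unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Hu and Li recently stated that a sufficiently regular value function of a control system, driven by a Brownian motion and the associated fractional Brownian motion with $H>1/2$, solves a stochastic Hamilton--Jacobi--Bellman equation. We give an elementary derivation, based on one Taylor expansion at the initial time. It uses neither the It\^o--Wentzell formula nor stochastic flows. We keep their assumptions, and we state as hypotheses the well-posedness and Young-integrability conditions that their formulation leaves implicit. An example shows that their statement is false for general unbounded control domains. We prove it for bounded domains, and for unbounded domains whenever the Hamiltonian has a locally time-integrable lower bound near the derivatives of the value function. The formula for the fractional term and one inequality for the drift hold without this restriction.
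\end{abstract}

\section{Introduction}

We consider the problem of minimizing the conditional cost
\begin{equation}\label{cost}
J(u;t,x)=\E^{\F_t}\Big[\int_t^Tf(s,X_s,u_s)\,ds+g(X_T)\Big]
\end{equation}
over adapted H\"older continuous controls $u$ with values in a domain $\D\subseteq\R^k$. The state $X=X^{t,x,u}$ obeys
\begin{equation}\label{state}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s)\circ dW^H_s+\gamma(s,X_s,u_s)\,dW_s,\qquad X_t=x .
\end{equation}
The coefficients are random, and $W^H$ is the fractional Brownian motion of Hurst index $H>1/2$ built from the Brownian motion $W$.

For $\sigma=0$, Peng \cite{Peng} introduced the stochastic Hamilton--Jacobi--Bellman (HJB) equation for the value function $V$. Dong, Meng and Zhang \cite[Proposition 3.1]{DMZ} proved, for recursive costs, that a regular value function solves it. They assume a bounded control set, differentiable coefficients and the existence of optimal controls. Their proof combines the It\^o--Wentzell formula, a stochastic flow of diffeomorphisms, a change of variables and mollification in time. Meng et al.\ \cite{MDST} treated systems with jumps, and Qiu \cite{Qiu} studied viscosity solutions.

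Han, Hu and Li \cite{HHL} considered $\sigma\ne0$. Their main result \cite[Theorem 3.2]{HHL} assumes a representation
\begin{equation}\label{rep}
V(t,x)=g(x)+\int_t^T\Phi(s,x)\,ds+\int_t^T\Psi(s,x)\circ dW^H_s-\int_t^TQ(s,x)\,dW_s
\end{equation}
with regular fields. It asserts that $(V,Q)$ solves
\begin{equation}\label{hjb}
\begin{cases}
-dV=\Ham(t,x,V_x,V_{xx},Q_x)\,dt+V_x^\top\sigma\circ dW^H_t-Q\,dW_t,\\
V(T,x)=g(x).
\end{cases}
\end{equation}
Here $\Ham(t,x,\pi)=\inf_{v\in\D}G(t,x,\pi,v)$ for $\pi=(\pi_1,\pi_2,\pi_3)\in\R^d\times\R^{d\times d}\times\R^{d\times m}$, and
\[
G(t,x,\pi,v)=\Big[f+\langle b,\pi_1\rangle+\tfrac12\tr(\gamma^\top\pi_2\gamma)+\tr(\gamma^\top\pi_3)\Big](t,x,v).
\]
Their argument applies an It\^o--Wentzell formula for mixed noise, which lies outside the classical semimartingale statement (see \cite{DFJS} for formulas of this kind). It inserts $\Psi=V_x^\top\sigma$ at the outset. It is followed by a uniqueness theorem for \eqref{rep}, which relies on a lemma of Han, Hu and Song \cite{HHS}.

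The assertion cannot be proved as printed, because it is false. Take $\D=\R$, $b=u$, $f=x^2$ and $\sigma=\gamma=g=0$. The state can be steered to $0$ arbitrarily fast, so $V=0$, whereas \eqref{hjb} would read $0=x^2\,dt$. Example \ref{ex} gives the details. The Hamiltonian equals $-\infty$ for $\pi_1\neq0$, an obstruction familiar from singular control \cite{Pham}.

Our aim is a simple proof of the corrected statement. We work under the assumptions of \cite{HHL}, together with conditions (C1)--(C3) of Section 3, which give a meaning to $J$, $V$ and \eqref{rep}. We prove that $\Psi=V_x^\top\sigma$ and $\Phi\le\Ham$. We also prove that $\Phi=\Ham$ at almost every point where $\Ham$ has a locally time-integrable lower bound near $(V_x,V_{xx},Q_x)$. Such a bound always exists if $\D$ is bounded.

The method is to split the increment of $V$ up to a nearby stopping time $\tau\le t+h$ as
\begin{equation}\label{split}
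V(\tau,X_\tau)-V(t,x)=\big[V(t,X_\tau)-V(t,x)\big]+\big[V(\tau,y)-V(t,y)\big]_{y=X_\tau}.
\end{equation}
Taylor's formula handles the first bracket and \eqref{rep} handles the second. The resulting expansion contains derivatives of $V$ only at the single point $(t,x)$. Its term of order $h^H$ identifies $\Psi$, and its term of order $h$ identifies $\Phi$. Thus no chain rule is needed, and no identity has to be transported from a trajectory back to a fixed point. The proof also dispenses with uniqueness of the decomposition \eqref{rep}, optimal controls, and derivatives of the coefficients.

Several ingredients have a history. The submartingale form of Bellman's principle and its proof by directed families are classical \cite{EK,MDST}. Time--space Taylor expansions of smoother It\^o fields were developed by Buckdahn, Bulla and Ma \cite{BBM}. The predictability of fractional increments was exploited by Rogers \cite{Rogers}, and their conditional law is described in \cite{SV}. The argument by contradiction for $\Phi\ge\Ham$ follows the usual pattern of viscosity theory \cite{Pham}.

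Section 2 collects the tools. Section 3 proves the dynamic programming principle and the main theorem. Section 4 verifies the lower bound on $\Ham$ in the standard cases, and Section 5 shows that it cannot be omitted.

\section{Preliminaries}

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\F_t)$, so that $\F_{t-}=\F_t=\F_{t+}$. For $H\in(1/2,1)$, let
\begin{equation}\label{kernel}
W^H_t=\int_0^tZ_H(t,r)\,dW_r,\qquad Z_H(t,r)=c_H\int_r^t(s/r)^{H-\frac12}(s-r)^{H-\frac32}\,ds,
\end{equation}
where $c_H>0$ makes $W^H$ a standard fractional Brownian motion. Its paths are H\"older continuous of every order below $H$. The symbol $\circ\,dW^H$ denotes the pathwise Young integral. We write $\|\cdot\|_{p,I}$ for the $p$-variation seminorm on an interval $I$, and $|\cdot|$ for the Euclidean norm of a vector or matrix.

We use three standard inequalities.
\begin{itemize}
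\item \emph{Young} \cite[Chapter 6]{FV}. If $y$ and $z$ are continuous on $I=[t,s]$ and $1/p+1/q>1$, then
\[
\Big\|\int_t^\cdot(y_r-y_t)\,dz_r\Big\|_{q,I}\le C\|y\|_{p,I}\|z\|_{q,I}.
\]
\item \emph{Burkholder--Davis--Gundy (BDG), in L\'epingle's form} \cite[Chapter 14]{FV}. If $M$ is a continuous local martingale on $I=[t,s]$ with $M_t=0$, and $p>2$, $j\ge1$, then $\E\|M\|_{p,I}^j\le C\,\E\langle M\rangle_s^{j/2}$.
\item \emph{Kolmogorov} \cite[Section I.2]{RY}. Let $R$ be a continuous random field on a ball of radius $\rho$ in $\R^d$, vanishing at the centre. If $\|R(y)-R(y')\|_{L^j}\le\eta|y-y'|$ for some $j>d$, then $\|\sup|R|\|_{L^j}\le C_{j,d}\,\eta\rho$.
\end{itemize}

The next lemma says that the predictable part of a fractional increment has size $h^H$ and no preferred sign.

\begin{lemma}\label{pred}
Let $0<t<T$ and $\zeta_h=h^{-H}\,\E^{\F_t}[W^H_{t+h}-W^H_t]$. There is $c>0$ such that every row vector $N\in L^2(\F_t)$ satisfies
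\[
\liminf_{h\downarrow0}\E\big[(N\zeta_h)^-\big]\ge c\,\E|N|.
\]
\end{lemma}

\begin{proof}
Since $\E|\zeta_h|^2\le m$ and $\F_{t-}=\F_t$, we may assume by $L^2$ approximation that $N$ is $\F_s$-measurable for some $s<t$. We have $\zeta_h=\int_0^tk_h\,dW$ with $k_h=h^{-H}(Z_H(t+h,\cdot)-Z_H(t,\cdot))$. By \eqref{kernel},
\[
0\le k_h(r)\le Ch^{1-H}r^{\frac12-H}\ \text{ on }(0,s),\qquad k_h(r)\ge\tfrac12c_Hh^{-1/2}\ \text{ on }(t-h,t).
\]
Hence $\int_0^sk_h\,dW\to0$ in $L^2$. For $h<t-s$, the vector $\int_s^tk_h\,dW$ is independent of $N$, and its entries are independent centred Gaussians of variance at least $c_H^2/4$. The claim follows with $c=c_H/(2\sqrt{2\pi})$.
\end{proof}

\section{Dynamic programming principle}

Let the domain $\D\subseteq\R^k$ be nonempty, and either open and connected or convex. The set $\U[t,T]$ of admissible controls consists of the adapted $\D$-valued processes that are H\"older continuous of some order above $1/2$ and satisfy $\E\int_t^T|u_s|^2ds<\infty$. The state takes values in $\R^d$. We assume the following, with a constant $K$.
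\begin{enumerate}
\item[(H1)] For each $(x,v)$, the processes $b,\sigma,\gamma,f$ are progressively measurable and belong to $L^2_\F(0,T)$, and $g(x)$ is $\F_T$-measurable.
\item[(H2)] The functions $b,\sigma,\gamma$ are $K$-Lipschitz in $(x,v)$. For some $\alpha>1-H$, we have $|\sigma(t,x)-\sigma(s,x)|\le K(1+|x|)|t-s|^\alpha$.
\item[(H3)] Both $|f(t,x,v)-f(t,y,v')|$ and $|g(x)-g(y)|$ are at most
\[
K(1+|x|+|y|)|x-y|+K(1+|v|+|v'|)|v-v'|.
\]
\item[(A)] The value function has the representation \eqref{rep} with progressively measurable $\Phi,\Psi,Q$. Almost surely, $V$ is jointly continuous and, for every $t$, $V(t,\cdot)\in C^2$ and $Q(t,\cdot)\in C^1$. For some $L\in L^2_\F(0,T)$,
\begin{gather*}
|V|,|g|,|\Phi|,|\Psi|,|Q|\le L_t(1+|x|^2),\quad |V_x|,|Q_x|\le L_t(1+|x|),\quad |V_{xx}|\le L_t,\\
|\Phi(t,x)-\Phi(t,y)|+|\Psi(t,x)-\Psi(t,y)|\le L_t(1+|x|+|y|)|x-y|.
\end{gather*}
\end{enumerate}
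These are the assumptions of \cite[Theorem 3.2]{HHL}, slightly weakened by the factor $1+|x|$ in (H2).

That paper also treats the control problem as well posed, pastes controls together, evaluates $V$ at random states, and integrates $\Psi$ against $W^H$. We record what we take these operations to require. The following conditions are hypotheses, and we do not derive them from (H1)--(H3).
\begin{enumerate}
\item[(C1)] \emph{Well-posedness.} Let $\xi$ be an $\F_t$-measurable initial state. Let $u$ be admissible, or made of two admissible pieces joined at a deterministic time. Then \eqref{state} has a unique continuous adapted solution with finite $p$-variation for all $p>2$. The cost $J(u;t,\xi)$ is defined in $(-\infty,\infty]$, and is finite for constant $u$. If $u^n\in\U[t,T]$ and $\int_t^T|u^n-u|^2ds\le1/n$ a.s., then $J(u^n;t,\xi)\to J(u;t,\xi)$ in probability.
\item[(C2)] \emph{The infimum.} For every such $\xi$, $V(t,\xi)=\essinf_{u\in\U[t,T]}J(u;t,\xi)$.
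\item[(C3)] \emph{The integral in \eqref{rep}.} For some $p<1/(1-H)$ and every closed ball $B$, the path $t\mapsto\Psi(t,\cdot)\in C(B)$ is a.s.\ continuous and of finite $p$-variation.
\end{enumerate}
The existence and uniqueness theorem \cite{SEE} invoked in \cite{HHL} asks for more smoothness of $\sigma$ than (H2) provides, which is why we assume well-posedness directly. The continuity in (C1) is used only to remove the jump between two pasted H\"older controls.

Condition (C2) follows from the definition at deterministic states if $J(u;t,\xi)$ is continuous in probability in $\xi$, uniformly in $u$. Indeed, it holds for countably valued $\xi$ by uniqueness, and then passes to the limit.

If $F\in\F_t$, then by uniqueness the control $1_Fu+1_{F^c}u'$ has cost $1_FJ(u;t,\xi)+1_{F^c}J(u';t,\xi)$. So the family of costs is closed under pairwise minima. By the basic property of essential infima \cite[Proposition VI-1-1]{Neveu}, there are $u^n\in\U[t,T]$, with $u^1$ arbitrary, such that
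\begin{equation}\label{minseq}
J(u^n;t,\xi)\downarrow V(t,\xi)\quad\text{a.s.}
\end{equation}
For $u\in\U[t,T]$ and $X=X^{t,x,u}$, put
\[
Y_s=\int_t^sf(r,X_r,u_r)\,dr+V(s,X_s).
\]

\begin{proposition}\label{dpp}
Assume (H1)--(H3), (C1), (C2), and that $V$ is continuous. If $J(u;t,x)<\infty$ a.s., then every stopping time $\tau$ with values in $[t,T]$ satisfies
\[
0\le\E^{\F_t}[Y_\tau-Y_t]\le J(u;t,x)-V(t,x).
\]
\end{proposition}

\begin{proof}
Let $t\le r\le s\le T$ and $u'\in\U[s,T]$. We first connect $u$ to $u'$ without a jump. Choose an $\F_s$-measurable polygonal path $\Gamma:[0,1]\to\D$ from $u_s$ to $u'_s$. If $\D$ is convex, take the segment. Otherwise enumerate the finite lists of rational intermediate vertices and take the first that works. For $\F_s$-measurable $\kappa\ge1$ and $a\in[s,T]$, set
\[
\theta_a=1\wedge\kappa\Big(a-s+\max_{[s,a]}|u'-u'_s|\Big),\qquad \tilde u_a=\Gamma(\theta_a)+\theta_a(u'_a-u'_s).
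\]
The process $\tilde u$ is adapted, H\"older of order above $1/2$, and starts at $u_s$. It stays within $1/\kappa$ of $\Gamma$ until $\theta$ reaches $1$, which takes time at most $1/\kappa$, and afterwards it equals $u'$. For large $\kappa$ it is therefore $\D$-valued and satisfies $\int_s^T|\tilde u-u'|^2\le1/n$. Thus $u$ followed by $\tilde u$ is admissible. Letting $n\to\infty$ in (C1) and using (C2), we get
\[
V(r,X_r)\le\E^{\F_r}\Big[\int_r^sf(a,X_a,u_a)\,da+J(u';s,X_s)\Big].
\]
Let $u'$ run through the sequence \eqref{minseq} for $(s,X_s)$, starting from $u|_{[s,T]}$. Monotone convergence gives $Y_r\le\E^{\F_r}Y_s$.

In particular $Y_t\le\E^{\F_t}Y_s$ and $Y_s\le\E^{\F_s}Y_T$. Hence $Y$ is an integrable continuous submartingale on each event $\{|Y_t|+\E^{\F_t}|Y_T|\le n\}$, and these events exhaust $\Omega$. Optional sampling gives $Y_t\le\E^{\F_t}Y_\tau\le\E^{\F_t}Y_T=J(u;t,x)$.
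\end{proof}

Write $\pi(t,x)=(V_x,V_{xx},Q_x)(t,x)$. For an open ball $O$ in the space of triples, let
\[
\Ham_O(r,x)=\inf_{\pi'\in O}\Ham(r,x,\pi').
\]
We call $(t,x,\omega)$ \emph{nonsingular} if $\Ham_O(\cdot,x)$ is integrable near $t$ for some ball $O$ containing $\pi(t,x)$. Since $G(\cdot,x,\pi',v)$ is integrable, this only asks for an integrable lower bound, and the property passes to smaller balls. If $\D$ is bounded, then almost surely every point is nonsingular (Proposition \ref{criteria}).

\begin{theorem}\label{main}
Assume (H1)--(H3), (A) and (C1)--(C3).
\begin{enumerate}
\item[(i)] Almost surely, $\Psi=V_x^\top\sigma$ on $[0,T]\times\R^d$.
\item[(ii)] For each $x$, we have $\Phi(t,x)\le\Ham(t,x,\pi(t,x))$ for a.e.\ $(t,\omega)$. Equality holds for a.e.\ $(t,\omega)$ such that $(t,x,\omega)$ is nonsingular.
\end{enumerate}
Consequently $(V,Q)$ solves \eqref{hjb} if, for each $x$, almost every point is nonsingular. In particular it does so if $\D$ is bounded.
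\end{theorem}

We begin by choosing the times at which to expand. Fix $x$, let $B$ be the closed unit ball around $x$, and let $|\cdot|_B$ be the supremum norm on $B$. Take $p<1/(1-H)$ so close to $1/(1-H)$ that $p>2$, $\alpha p\ge1$ and (C3) holds. Then take $q$ with $1-1/p<1/q<H$. Note that $1/q>1/2$. Put
\begin{align*}
e(t,s)={}&\int_t^s\big(|\Phi(r,\cdot)-\Phi(t,\cdot)|_B+|Q_x(r,\cdot)-Q_x(t,\cdot)|_B^2\big)\,dr\\
&+\|W^H\|_{q,[t,s]}^q+\|\Psi\|_{p,[t,s]}\|W^H\|_{q,[t,s]},
\end{align*}
where the variation of $\Psi$ is taken in $C(B)$.

Almost surely, $e(t,t+h)=o(h)$ for a.e.\ $t$. For the integral, this is Lebesgue's differentiation theorem in the separable space $C(B)$. H\"older continuity gives $\|W^H\|_{q,[t,t+h]}=o(h^{1/q})$. Finally, $\|\Psi\|_{p,[t,t+h]}^p$ is at most the increment of the monotone function $s\mapsto\|\Psi\|^p_{p,[0,s]}$, so it is $O(h)$ for a.e.\ $t$.

We say that $t$ is a Lebesgue point of $\varphi$ if $\varphi_t$ is finite and $\int_t^{t+h}|\varphi_r-\varphi_t|\,dr=o(h)$ as $h\downarrow0$. Fix a countable dense set $\D_0\subseteq\D$. Call $t\in(0,T)$ \emph{good} if, almost surely, $e(t,t+h)=o(h)$ and $t$ is a Lebesgue point of
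\begin{itemize}
\item $\varphi^v=(b,\gamma,\gamma\gamma^\top,f)(\cdot,x,v)$, for each $v\in\D_0$;
\item $\Ham_O(\cdot,x)$, for each rational ball $O$ for which this function is integrable near $t$.
\end{itemize}
By Fubini's theorem, almost every $t$ is good.

Fix a good $t$. Let $A\in\F_t$, and let $\varphi$ be a progressively measurable process such that
\begin{equation}\label{A}
\text{on $A$, $t$ is a Lebesgue point of $\varphi$, and $L_t$, $\sigma(t,x)$, $\varphi_t$ are bounded.}
\end{equation}
Let $\lambda\ge1$, $0<h\le\lambda^{-2}\wedge(T-t)$ and $u\in\U[t,T]$. Put
\[
a_r=|b(r,x,u_r)|+|\gamma(r,x,u_r)|^2,\qquad \mathcal E_s=e(t,s)+\int_t^s|\varphi_r-\varphi_t|\,dr .
\]
Define $\tau=t$ outside $A$, and on $A$ let
\[
\tau=(t+h)\wedge\inf\Big\{s\ge t:\ \int_t^sa_r\,dr\ge\lambda h\ \text{ or }\ \mathcal E_s\ge h\ \text{ or }\ \|X\|_{p,[t,s]}\ge\lambda\sqrt h\Big\}.
\]

From now on all random variables are restricted to $A$, that is, multiplied by $1_A$. Constants $C$ do not depend on $\lambda$, $h$ or $u$. A quantity is $o(h^\beta)$ if, for fixed $\lambda$, each of its $L^j$ norms with $j<\infty$ is $o(h^\beta)$ \emph{uniformly in $u$}. For example, $\mathcal E$ is left-continuous and does not depend on $u$, so bounded convergence gives
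\begin{equation}\label{small}
\mathcal E_\tau\le h\wedge\mathcal E_{t+h}=o(h).
\end{equation}
Finally, put
\[
N=(V_x^\top\sigma-\Psi)(t,x),\qquad w=W^H_\tau-W^H_t,\qquad \Delta(r,v)=G(r,x,\pi(t,x),v)-\Phi(t,x).
\]

\begin{lemma}\label{expand}
In this setting,
\begin{gather}
P\Big(A,\ \tau<t+h,\ \int_t^\tau a_r\,dr<\lambda h\Big)\le C\lambda^{-1/2}+o(1),\label{early}\\
\E^{\F_t}[Y_\tau-Y_t]=N\,\E^{\F_t}w+\E^{\F_t}\int_t^\tau\Delta(r,u_r)\,dr+o(h).\label{key}
\end{gather}
\end{lemma}

\begin{proof}
Variations are taken over $[t,\tau]$, and $V_x,V_{xx},Q_x$ without arguments are evaluated at $(t,x)$. Up to time $\tau$, the state stays in the ball $B_h\subseteq B$ of radius $\lambda\sqrt h$ around $x$, and $\|W^H\|_q\le h^{1/q}$. By (H2), (H3) and $\int_t^\tau a_r\,dr\le\lambda h$, replacing $X_r$ by $x$ in $b$, $\gamma$, $\gamma\gamma^\top$ or $f$ changes the time integral over $[t,\tau]$ by $o(h)$.

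\emph{The state.} Let $M_s=\int_t^s\gamma(r,X_r,u_r)\,dW_r$, so that $\langle M\rangle_\tau\le C\lambda h$. Young's inequality gives
\[
\Big\|\int_t^\cdot\big(\sigma(r,X_r)-\sigma(t,x)\big)\circ dW^H_r\Big\|_q\le C(h^\alpha+\lambda\sqrt h)\,h^{1/q}=o(h).
\]
Therefore
\begin{equation}\label{dX}
X_\tau-x=\int_t^\tau b(r,x,u_r)\,dr+\sigma(t,x)w+M_\tau+o(h)=M_\tau+o(\sqrt h),
\end{equation}
and likewise $\|X\|_p\le\|M\|_p+o(\sqrt h)$. By BDG, $\E\|X\|_p\le C\sqrt{\lambda h}+o(\sqrt h)$. On the event in \eqref{early}, either $\|X\|_p=\lambda\sqrt h$ or $\mathcal E_{t+h}\ge h$. Markov's inequality and \eqref{small} now give \eqref{early}.

\emph{The first bracket in \eqref{split}.} The oscillations of $V_{xx}(t,\cdot)$ and $Q_x(t,\cdot)$ on $B_h$ are bounded and tend to $0$ a.s., so they are $o(1)$. Taylor's formula and \eqref{dX} yield
\[
V(t,X_\tau)-V(t,x)=\langle V_x,X_\tau-x\rangle+\tfrac12\langle V_{xx}M_\tau,M_\tau\rangle+o(h).
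\]

\emph{The second bracket.} By \eqref{rep}, for $y\in B_h$,
\[
V(\tau,y)-V(t,y)=-\int_t^\tau\Phi(r,y)\,dr-\int_t^\tau\Psi(r,y)\circ dW^H_r+\int_t^\tau Q(r,y)\,dW_r .
\]
The left side and the first two integrals are continuous in $y$. So the It\^o integral has a continuous version for which this identity holds for all $y$ at once. By (A), Young's inequality and \eqref{small}, the first two integrals differ from $\Phi(t,x)(\tau-t)$ and $\Psi(t,x)w$, uniformly on $B_h$, by at most
\[
C\mathcal E_\tau+C\lambda\sqrt h\,(h+h^{1/q})=o(h).
\]
For the third, consider the continuous field
\[
R(y)=\sum_{i=1}^m\int_t^\tau\big[Q^i(r,y)-Q^i(r,x)-\langle Q^i_x,y-x\rangle\big]\,dW^i_r .
\]
Its integrand is Lipschitz on $B_h$ with constant $|Q_x(r,\cdot)-Q_x(t,\cdot)|_B+\osc_{B_h}Q_x(t,\cdot)$. By \eqref{small}, the square of this constant has integral $o(h)$ over $[t,\tau]$. Hence BDG gives $\|R(y)-R(y')\|_{L^j}\le o(\sqrt h)|y-y'|$, and Kolmogorov's inequality gives $\sup_{B_h}|R|=o(h)$.

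We may now put $y=X_\tau$. Adding the two brackets and the running cost, and using \eqref{dX}, we obtain
\begin{align*}
Y_\tau-Y_t={}&Nw+\int_t^\tau\big[f(r,x,u_r)+\langle b(r,x,u_r),V_x\rangle-\Phi(t,x)\big]\,dr\\
&+\langle V_x,M_\tau\rangle+\int_t^\tau Q(r,x)\,dW_r\\
&+\tfrac12\langle V_{xx}M_\tau,M_\tau\rangle+\sum_{i=1}^m\langle Q^i_x,M_\tau\rangle(W^i_\tau-W^i_t)+o(h).
\end{align*}
Condition on $\F_t$. The second line has mean zero. By It\^o's isometry, the third line gives the two trace terms of $G$, up to $o(h)$. This proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$ and a good time $t$.

\emph{Step 1: $N=0$.} Take a constant control $v\in\D_0$, the process $\varphi=\varphi^v$, and any $A$ satisfying \eqref{A}. Such events exhaust $\Omega$. Since $a_r\le C|\varphi_r|$, we have $\int_t^\tau a_r\,dr\le Ch<\lambda h$ for large $\lambda$. So \eqref{early} becomes
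\begin{equation}\label{full}
P(A,\ \tau<t+h)\le C\lambda^{-1/2}+o(1).
\end{equation}
Also $|\Delta(r,v)-\Delta(t,v)|\le C|\varphi_r-\varphi_t|$. Proposition \ref{dpp}, \eqref{key} and \eqref{small} therefore give
\begin{equation}\label{const}
0\le N\,\E^{\F_t}w+\Delta(t,v)\,\E^{\F_t}[\tau-t]+o(h).
\end{equation}
In particular $\E[(N\,\E^{\F_t}w)^-]=O(h)=o(h^H)$. By the scaling of $W^H$ and the Cauchy--Schwarz inequality,
\[
\E\big[1_A|W^H_{t+h}-W^H_t-w|\big]\le Ch^H\,P(A,\ \tau<t+h)^{1/2}.
\]
Hence $\limsup_{h\downarrow0}\E[(1_AN\zeta_h)^-]\le C\lambda^{-1/4}$. Let $\lambda\to\infty$. Lemma \ref{pred} shows that $N=0$ on $A$, and thus almost surely.

\emph{Step 2: $\Phi\le\Ham$.} In Step 1, take $A\subseteq\{\Delta(t,v)\le-\delta\}$ with $\delta>0$. As $N=0$, inequality \eqref{const} gives $\delta h\,P(A,\ \tau=t+h)\le o(h)$. With \eqref{full}, this gives $P(A)\le C\lambda^{-1/2}$ for all large $\lambda$, so $P(A)=0$. Thus $\Delta(t,v)\ge0$ a.s.\ for all $v\in\D_0$, and by continuity for all $v\in\D$.

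\emph{Step 3: $\Phi\ge\Ham$ at nonsingular points.} Suppose that, with positive probability, the point is nonsingular and $\Ham(t,x,\pi(t,x))>\Phi(t,x)$. Since $t$ is good, the concave function $\Ham(t,x,\cdot)$ is then finite near $\pi(t,x)$, and hence continuous there. So there are a rational ball $O$ and a number $\delta>0$ such that, with positive probability, $t$ is a Lebesgue point of $\varphi=\Ham_O(\cdot,x)$ and
\[
\varphi_t\ge\Phi(t,x)+\delta,\qquad \pi(t,x)-\delta(z,2I,0)\in O\quad\text{for all }|z|\le1 .
\]
This event belongs to $\F_{t+}=\F_t$. Choose a subset $A\in\F_t$ of positive probability on which \eqref{A} holds and the cost of one constant control is bounded. Taking $z$ in the direction of $b(r,x,u_r)$, we find that on $A$, for every $u$,
\[
\Delta(r,u_r)\ge\varphi_r+\delta a_r-\Phi(t,x)\ge\delta(1+a_r)-|\varphi_r-\varphi_t| .
\]
On $A$, outside the event in \eqref{early}, we have $\int_t^\tau(1+a_r)\,dr\ge h$. By Proposition \ref{dpp}, Lemma \ref{expand} and Step 1, every $u$ of finite cost therefore satisfies
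\[
\E\big[1_A\big(J(u;t,x)-V(t,x)\big)\big]\ge\delta h\big(P(A)-C\lambda^{-1/2}\big)-o(h).
\]
Fix $\lambda$ large and then $h$ small. The right side is then a positive number independent of $u$. But the left side tends to $0$ along the sequence \eqref{minseq} started from the constant control. This contradiction completes the proof of (ii).

\emph{Step 4: (i) at all times.} By Step 1, Fubini's theorem and continuity in $x$, almost surely $\Psi(s,\cdot)=(V_x^\top\sigma)(s,\cdot)$ for a dense set of times $s$. Let $s$ tend to an arbitrary $t\in[0,T]$ within this set. For $\chi\in C_c^\infty(\R^d)$ and each column $\sigma^i$,
\[
\int\big\langle\chi\sigma^i(s,\cdot),V_x(s,\cdot)-V_x(t,\cdot)\big\rangle\,dx
=-\int\operatorname{div}\big(\chi\sigma^i(s,\cdot)\big)\big(V(s,\cdot)-V(t,\cdot)\big)\,dx\to0,
\]
because the divergence is bounded and $V$ is continuous. As $\sigma$ and $\Psi$ are continuous, $\int\chi\,(\Psi-V_x^\top\sigma)(t,\cdot)\,dx=0$. This proves (i).

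Substituting (i) and (ii) into \eqref{rep} gives \eqref{hjb} when almost every point is nonsingular.
\end{proof}

\section{Bounded controls and linear quadratic control}

We now verify nonsingularity in the usual situations.

\begin{proposition}\label{criteria}
Assume (H1)--(H3) and (A), and fix $x$. Almost surely, $(t,x,\omega)$ is nonsingular for every $t$ in each of the following cases.
\begin{enumerate}
\item[(a)] The domain $\D$ is bounded.
\item[(b)] We have $f(r,x,v)\ge c|v|^2-\ell_r$ with $c>0$ and $\ell$ a.s.\ integrable, and either $\gamma$ does not depend on the control or $V(t,\cdot)$ is convex for every $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The process $\mu_r=1+(|b|+|\gamma|+|f|)(r,x,0)$ is square integrable, and $(|b|+|\gamma|)(r,x,v)\le C(\mu_r+|v|)$. In case (a), $|G(r,x,\pi',v)|\le C\mu_r^2$ for $v\in\D$ and $\pi'$ in any fixed ball.

In case (b), let $\varepsilon>0$. For $\pi'$ in a small ball around $\pi(t,x)$, either alternative gives $\frac12\tr(\gamma^\top\pi'_2\gamma)\ge-\varepsilon|v|^2-C\mu_r^2$. Here $C$ may depend on $(t,\omega)$. With $\varepsilon=c/2$,
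\[
G(r,x,\pi',v)\ge\tfrac c2|v|^2-C|v|-C\mu_r^2-\ell_r\ge-C'\mu_r^2-\ell_r .\qedhere
\]
\end{proof}

Case (b) includes the linear quadratic problem of \cite[Section 4]{HHL} when the coefficients are bounded and the weight of $u^2$ is bounded away from zero. There $J$ is jointly convex in $(x,u)$, so $V$ is convex in $x$. Thus that problem satisfies \eqref{hjb} whenever (A) and (C1)--(C3) hold.

\section{Conclusion and discussion}

Under the hypotheses of Theorem \ref{main}, the single expansion \eqref{key} determines the fractional term of the value function and, at nonsingular points, its drift. The following example shows that the restriction to nonsingular points cannot be removed. It also shows that finiteness of the Hamiltonian is not an adequate substitute.

\begin{example}\label{ex}
Let $d=k=m=1$, $\D=\R$, $b=u$ and $\sigma=\gamma=g=0$. Let $f=x^2+R_tu^2$, where $R:[0,T]\to[0,1]$ is deterministic and measurable. Then (H1)--(H3) and (C1) hold.

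First take $R=0$. The control $u_s=-nxe^{-n(s-t)}$ gives $X_s=xe^{-n(s-t)}$ and costs at most $x^2/(2n)$. For a random initial state $\xi$, use the same control with $x=\xi1_{\{|\xi|\le n\}}$. Hence $V\equiv0$, and (A), (C2) and (C3) hold with $\Phi=\Psi=Q=0$. All assumptions of \cite[Theorem 3.2]{HHL} are satisfied. But $\Ham(t,x,0)=x^2$, so \eqref{hjb} fails for every $x\ne0$.

Next take $R>0$ such that $1/R$ is integrable on no interval. One choice is $1/R_t=1+(\sum_n2^{-n}|t-t_n|^{-1/2})^2$ with $(t_n)$ dense, and $R_t=1$ on the null set where the series diverges. Now $\Ham=x^2-\pi_1^2/(4R_t)$ is finite everywhere. On $I=[t,t+\varepsilon]$, let $\psi$ be the probability density proportional to $(R+\eta)^{-1}$. Then
\[
\int_IR\psi^2\,ds\le\Big(\int_I(R+\eta)^{-1}ds\Big)^{-1}\longrightarrow0\qquad(\eta\downarrow0).
\]
By $L^2$ approximation, there is a smooth probability density $\psi$ supported in $I$ with $\int_IR\psi^2\,ds\le\varepsilon$. The control $-x\psi$ moves the state monotonically to $0$ during $I$ and costs at most $2\varepsilon x^2$. So again $V\equiv0$, and \eqref{hjb} fails for $x\ne0$.
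\end{example}

\end{document}
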